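\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,upgreek,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumptionH}{\textbf{H}\hspace{-3pt}}
\newcommand{\Hr}[1]{\textbf{H}\ref{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\ball}[2]{\mathrm{B}(#1,#2)}
\newcommand{\Ent}{\operatorname{Ent}_\pi}
\newcommand{\Var}{\operatorname{Var}_\pi}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
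\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\Ltt}{\mathtt{L}}
\newcommand{\mtt}{\mathtt{m}}

\title{On the cost of exact sampling under a log-Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric convergence bounds for the Metropolis Adjusted Langevin Algorithm (MALA) and related methods make the sampling error small, but never zero. We ask how many evaluations of the potential and its gradient are needed, in expectation, to remove it. Consider the densities on $\R^d$ whose potential has a $1$-Lipschitz gradient and a suitably placed known critical point, and whose log-Sobolev constant is at most $\kappa$. We prove that every exact sampler for this class needs at least $c\kappa d/\log d$ evaluations, provided that $d$ is large and $d^{C}\le\kappa\le \rme^{cd}$. Inverse polynomial accuracy in total variation costs only $\tilde O(\kappa d^{1/2})$. Thus, when $\kappa$ is a large power of $d$, exact sampling is polynomially harder than high-accuracy sampling. Conversely, we show that $\tilde O(\kappa d^{3/2})$ evaluations suffice for an exact sample, even with a Poincar\'e inequality in place of the log-Sobolev inequality. This follows from a reduction for potentials with Lipschitz gradient and at least linear growth. It turns any Markov kernel that preserves the target and has an explicit convergence bound, such as MALA, into an exact sampler.
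\end{abstract}

\section{Introduction}

Let $\pi\propto\rme^{-U}$ be a probability density on $\R^d$. We suppose that the potential $U$ and its gradient can be evaluated, but that the normalizing constant is unknown. Many samplers for $\pi$ are built on the Langevin diffusion
\begin{equation*}
\rmd \mathbf X_t=-\nabla U(\mathbf X_t)\,\rmd t+\sqrt2\,\rmd \mathbf B_t .
\end{equation*}
The Metropolis Adjusted Langevin Algorithm (MALA) \cite{RT} proposes an Euler step of size $\gamma$ and then accepts or rejects it, so that its kernel $R_\gamma$ leaves $\pi$ invariant. Durmus and Moulines \cite{DM} considered potentials which have bounded second and third derivatives and are strongly convex outside a ball. For all sufficiently small $\gamma$ they proved
\begin{equation}\label{eq:DM}
\norm{\updelta_xR_\gamma^k-\pi}_V\le \bar C\bar\rho^{\,\gamma k}\{V(x)+\pi(V)\},\qquad \pi(V)\le\bar A,
\end{equation}
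where the function $V\ge1$ and the constants $\bar C$, $\bar A$ and $\bar\rho<1$ are explicit.

A bound like \eqref{eq:DM} prescribes a running time for each accuracy $\varepsilon>0$, and this time diverges like $\log(1/\varepsilon)$. An algorithm with a random running time can nevertheless reach $\varepsilon=0$, as rejection sampling and coupling from the past \cite{PW96} show. Two questions follow. Can an explicit convergence bound be converted into an exact sampler at a reasonable cost? And is an exact sample really more expensive than a very accurate one?

We answer both questions in the affirmative. Our main result concerns smooth potentials under a log-Sobolev inequality, a standard setting for sampling without convexity. Let $\kappa$ be the product of the smoothness and log-Sobolev constants, and suppose that a suitably placed critical point is known. For $d$ large and $d^C\le\kappa\le\rme^{cd}$, we show that the optimal \emph{expected} number of queries at accuracy $\varepsilon\in[0,1/4]$ lies, up to logarithms, between
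\begin{equation*}
\kappa\,\min\{\log(1/\varepsilon),d\}\qquad\text{and}\qquad \kappa\, d^{1/2}\min\{\log(1/\varepsilon),d\}.
\end{equation*}
The lower bound at $\varepsilon=0$ exceeds the upper bound at $\varepsilon=d^{-k}$, for any fixed $k$, by a factor $d^{1/2}$ up to logarithms. To our knowledge, this is the first separation between exact and high-accuracy sampling for a standard class of densities. The upper bound at $\varepsilon=0$ comes from a general reduction which uses a Markov kernel only through simulation. It applies in particular to MALA under the conditions of \cite{DM}.

Section~\ref{sec:main} contains the assumptions and the results, and Section~\ref{sec:comp} relates them to earlier work. The upper bounds are proved in Section~\ref{sec:upper}. The lower bound is proved in Section~\ref{sec:lower}, which can be read independently. Two auxiliary lemmas are in the appendix.

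\subsection*{Notation and convention}
The letters $c,C$ denote positive universal constants which may change from line to line, and $\tilde O$ hides powers of $\log(2\kappa d)$. The total variation distance between two probability measures is $\sup_\sA|\mu(\sA)-\nu(\sA)|$. We write
\begin{equation*}
\cE(f)=\int\norm{\nabla f}^2\rmd\pi,\qquad \Ent(f^2)=\pi(f^2\log f^2)-\pi(f^2)\log\pi(f^2).
\end{equation*}
The Poincar\'e and log-Sobolev inequalities with constant $\kappa$ are $\Var(f)\le\kappa\cE(f)$ and $\Ent(f^2)\le2\kappa\cE(f)$, for all bounded Lipschitz $f$. The second implies the first.

A \emph{query} at $x$ returns $U(x)$ and $\nabla U(x)$. Algorithms are randomized and adaptive, work with exact real numbers, and know the constants that appear in the assumptions. Computation between queries is not counted. A \emph{$p$-coin} is a source of independent Bernoulli variables with parameter $p$.

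\section{Main results}\label{sec:main}

All our results use the following regularity condition.

\begin{assumptionH}\label{H:smooth}
The function $U$ is continuously differentiable, $\nabla U$ is $\Ltt$-Lipschitz, and $\nabla U(0)=0$.
\end{assumptionH}

By a dilation we may take $\Ltt=1$. For $\kappa\ge1$, let $\cU(d,\kappa)$ be the class of potentials on $\R^d$ such that \Hr{H:smooth} holds with $\Ltt=1$, $\pi$ satisfies the log-Sobolev inequality with constant $\kappa$, and
\begin{equation}\label{eq:location}
U(0)-\inf U\le d,\qquad \int\norm x\,\pi(\rmd x)\le(\kappa d)^{1/2}.
\end{equation}
Condition \eqref{eq:location} says that the origin is a reasonable place to start. It holds automatically if $U$ is $\kappa^{-1}$-strongly convex.

Consider the algorithms whose output is within total variation distance $\varepsilon$ of $\pi$ for every $U\in\cU(d,\kappa)$. Let $\cQ(d,\kappa,\varepsilon)$ be the infimum, over these algorithms, of the supremum over $\cU(d,\kappa)$ of the expected number of queries. Exact sampling corresponds to $\varepsilon=0$.

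\begin{theorem}\label{thm:main}
There exist universal constants $c,C>0$ such that the following holds for any $\varepsilon\in[0,1/4]$.
\begin{enumerate}[label=(\alph*)]
\item For any $d\ge1$ and $\kappa\ge1$,
\begin{equation*}
\cQ(d,\kappa,\varepsilon)\le C\kappa\,d^{1/2}\min\{\log(1/\varepsilon),d\}\log^3(2\kappa d).
\end{equation*}
\item If $d\ge C$ and $d^C\le\kappa\le\rme^{cd}$, then
\begin{equation*}
\cQ(d,\kappa,\varepsilon)\ge c\,\kappa\min\{\log(1/\varepsilon),d\}/\log d .
\end{equation*}
\end{enumerate}
In particular, in the range of (b) and for any $k\ge1$,
\begin{equation*}
\frac{\cQ(d,\kappa,0)}{\cQ(d,\kappa,d^{-k})}\ge\frac{c\,d^{1/2}}{k\log^5\kappa}.
\end{equation*}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-a} for (a) and Section~\ref{sec:proof-b} for (b). The last bound is their ratio.
\end{proof}

The potentials used for (b) are three times continuously differentiable, have bounded second and third derivatives, and are strongly convex outside a ball. They are therefore among the potentials for which \eqref{eq:DM} holds. We have not tried to optimize the exponent in the condition $\kappa\ge d^C$, and our proof gives a large one. Note also that (a) and (b) differ by a factor $d^{1/2}$, so the dimension exponent of exact sampling is only located in $[1,3/2]$.

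The mechanism behind (b) is the following. The mass of $\pi$ sits on a random network with exponentially many vertices. The network consists of two expanders of equal mass, joined by a small proportion $\eta$ of the edges.
\begin{enumerate}[label=(\Roman*)]
\item With fewer than $\rme^{cd}$ queries, an algorithm sees only a tree and cannot tell the two halves apart. After crossing $j$ edges it keeps a bias of at least $(1-2\eta)^j$ towards the half where it started. This bias is always positive, so that runs of different lengths cannot compensate for each other.
\item Finding an edge takes as many queries as the Langevin diffusion takes units of time to cross one. For this reason the lower bound is linear in $\kappa$.
\end{enumerate}

We now turn to the construction of exact samplers. It requires a tail condition which is easy to check.

\begin{assumptionH}\label{H:growth}
There exist $A\ge0$ and $s>0$ such that $U(x)\ge U(0)+\norm x/s-A$ for any $x\in\R^d$.
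\end{assumptionH}

Under \Hr{H:smooth} and \Hr{H:growth}, set
\begin{equation}\label{eq:Lambda}
\Lambda=A+d\log(2d+s\Ltt^{1/2}).
\end{equation}
Plain rejection sampling then costs at most $\rme^{C\Lambda}$ queries. For a Markov kernel $P$ which leaves $\pi$ invariant, recall the strong mixing coefficient
\begin{equation*}
\alpha_P(n)=\sup_{\sA,\sB}\Big|\int_\sA P^n(x,\sB)\,\pi(\rmd x)-\pi(\sA)\pi(\sB)\Big|.
\end{equation*}
It is controlled both by a $V$-uniform bound such as \eqref{eq:DM} and by a convergence bound in $\mathrm L^2(\pi)$.

\begin{theorem}\label{thm:reduction}
There exists a universal constant $C$ with the following property. Assume \Hr{H:smooth} and \Hr{H:growth}. Let $P$ be a Markov kernel which leaves $\pi$ invariant, and let $n$ be a known integer with $\alpha_P(n)\le\rme^{-C\Lambda}$. Then there is an algorithm whose output has distribution exactly $\pi$ and which uses, in expectation, at most $5n$ transitions of $P$ and $C$ further queries.
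\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-reduction}.
\end{proof}

The kernel $P$ need not be reversible or uniformly ergodic, and no transition density or coupling is required. The bound is on the expected cost only: with exponentially small probability the algorithm performs an exponentially long computation.

\begin{corollary}\label{cor:mala}
Assume \Hr{H:smooth}, that $U$ is $\mathrm C^3$ with bounded third derivative, and that $\nabla^2U(x)\succeq\mtt\,\mathrm I$ for $\norm x\ge\mathtt K$, where $\mtt>0$. Let $\gamma$, $\bar C$, $\bar A$ and $\bar\rho$ satisfy \eqref{eq:DM}; such constants are provided by \cite[Theorem~2]{DM}. Then an exact sample from $\pi$ can be obtained from at most
\begin{equation*}
5\Big\lceil\frac{C\Lambda+\log(1+2\bar C\bar A)}{\gamma\log(1/\bar\rho)}\Big\rceil
\end{equation*}
steps of MALA and $C$ further queries, in expectation. Here $\Lambda$ is given by \eqref{eq:Lambda} with $s=\mtt^{-1/2}$, $A=1+\Ltt\tilde{\mathtt K}^2$ and $\tilde{\mathtt K}=2\mathtt K(1+\Ltt/\mtt)$.
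\end{corollary}
\begin{proof}
Integrating the Hessian along a ray gives $\ps{\nabla U(x)}{x}\ge\mtt\norm x^2/2$ for $\norm x\ge\tilde{\mathtt K}$. Hence $U(x)-U(0)\ge\mtt\norm x^2/4-\Ltt\tilde{\mathtt K}^2$ for all $x$, which implies \Hr{H:growth}. By \eqref{eq:DM}, $\alpha_{R_\gamma}(n)\le2\bar C\bar A\bar\rho^{\,\gamma n}$. Theorem~\ref{thm:reduction} applies.
\end{proof}

With another kernel, Theorem~\ref{thm:reduction} gives a polynomial bound under an isoperimetric condition alone.

\begin{assumptionH}\label{H:PI}
The distribution $\pi$ satisfies the Poincar\'e inequality with constant $C_{\mathrm P}$. In addition, $U(0)-\inf U\le\Delta$ and $\int\norm x\,\pi(\rmd x)\le R$.
\end{assumptionH}

\begin{theorem}\label{thm:PI}
Assume \Hr{H:smooth} and \Hr{H:PI}. Set $\kappa=1\vee\Ltt C_{\mathrm P}$ and $\iota=\log(2+d+\kappa+\Delta+R\Ltt^{1/2})$. Then an exact sample from $\pi$ can be obtained with at most $C\kappa\,d^{1/2}(d+\Delta)\,\iota^3$ queries in expectation.
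\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-a}.
\end{proof}

\subsection{Comparison with existing literature}\label{sec:comp}

For a finite chain which can only be simulated, exact sampling goes back to \cite{AGT}. The algorithm of \cite{PW98} runs in a time of the order of the cover time, which is at least the number of states. On general spaces, \cite{Kendall} shows that geometric ergodicity yields a dominated coupling from the past in principle, but not an implementable algorithm. The sampler of \cite{FH} uses explicit drift and minorization conditions and has an infinite expected running time; see \cite[Section~2.3]{LDL}. The samplers of \cite{LDL} need an atom which is reached from every state with a known probability $\beta$, and their cost is of order $1/\beta$. Like \cite{LDL}, we combine the multigamma coupler of \cite{MG} with the Bernoulli factory of \cite{Huber}. The additional ingredient is the identity \eqref{eq:identity}, which confines the factory to an event of negligible probability.

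The closest result to Theorem~\ref{thm:reduction} is due to G\"obel, Liu, Manurangsi and Pappik \cite{GLMP}. They turn a rapidly mixing finite chain into an exact sampler by computing, on a rare event, its whole transition matrix. We borrow from them the idea of a rare and very expensive correction. Their theorem can be applied to a walk on a lattice, but not to a kernel such as MALA, whose transition probabilities are integrals. They leave the extension to continuous spaces open. They also ask whether exact and approximate sampling can be separated, and observe that a logarithm of the number of states may be lost when a chain is used as a black box. Theorem~\ref{thm:main} gives a polynomial separation in the query model, valid against all algorithms, and shows that there is no superpolynomial one on $\cU(d,\kappa)$.

In the query model, exact samplers are known for strongly convex potentials in fixed dimension \cite{OW} and for Lipschitz perturbations of a Gaussian \cite{VN}. For the second class, exact and approximate sampling have the same expected cost, although a deterministic query budget must grow like $\log(1/\varepsilon)$ \cite{VN}. So a lower bound on deterministic budgets says nothing about exact sampling, and it is essential that Theorem~\ref{thm:main}(b) concerns the expected cost.

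Under a log-Sobolev inequality, high-accuracy sampling with $\tilde O(\kappa d^{1/2})$ queries, times a power of $\log(1/\varepsilon)$, is due to \cite{FYC,AC}. Both rely on the proximal sampler \cite{LST,CCSW}. What is new in Theorem~\ref{thm:main}(a) is that the cost remains bounded as $\varepsilon\to0$. The dimension dependence of approximate sampling has since been reduced further \cite{YGC,Guo}, which can only widen the separation. Lower bounds for approximate sampling under a log-Sobolev inequality, including one of order $\kappa$, are due to Zhou and Suzuki; see \cite{ZS} and the account in \cite[Section~7]{YGC}. In view of the upper bounds, no lower bound at inverse polynomial accuracy can reach the order $\kappa d$.

Finally, two ideas in Section~\ref{sec:lower} have earlier sources. That a random regular graph looks like a tree to a local algorithm is classical in property testing \cite{GR}, and hidden noisy labels on such graphs appear in \cite{CKKMP}. Hiding mass behind a Gaussian background is a familiar device in sampling lower bounds; see \cite{GLR}.

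\section{Proof of the upper bounds}\label{sec:upper}

\subsection{Exact sampling from a union of cells}

The first result holds on an arbitrary probability space. Let $\sA_1,\dots,\sA_J$ be disjoint measurable sets, called cells, and let $\sC$ be their union. Suppose that $\sA_1$ is known and that two operations are available. We can \emph{locate} a point, that is, find the cell which contains it, if there is one. We can also make a \emph{local draw} from $\pi(\cdot\mid\sA_i)$.

\begin{proposition}\label{prop:cells}
Let $P$ leave $\pi$ invariant. Let $\delta$ and $n$ be known, with $\min_i\pi(\sA_i)\ge\delta$ and $\alpha_P(n)\le c\delta^6$, where $c$ is a small universal constant. Then an exact sample from $\pi(\cdot\mid\sC)$ can be obtained with, in expectation, at most $4n/\pi(\sC)$ transitions of $P$ and $C/\pi(\sC)$ locations and local draws.
\end{proposition}

\begin{proof}
Set $K=P^n$, $\alpha=\alpha_P(n)$ and $p_j=\pi(\sA_j\mid\sC)$. Let $\vartheta=c'\delta^4\le1/10$, where $c'$ is chosen at the end of the proof, and take $c=c'/20$. Then $\alpha/\delta^2\le\vartheta/20$.

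We define a Markov matrix $Q$ and a distribution $\mu$ on $\{1,\dots,J\}$. To draw from $Q(i,\cdot)$, start from $\pi(\cdot\mid\sA_i)$, apply $K$ until the first return to $\sC$, and report the cell. To draw from $\mu$, start from $\pi(\cdot\mid\sA_1)$, apply $K$ once, and report the cell; if the result is outside $\sC$, start again.

By the Poincar\'e recurrence theorem and Kac's lemma, the return map preserves $\pi(\cdot\mid\sC)$, and the mean return time under this law is at most $1/\pi(\sC)$. Hence $pQ=p$, and a draw from any $Q(i,\cdot)$ uses at most $1/\delta$ applications of $K$ on average.

For any measurable $g$ with values in $[0,1]$, integration over the level sets of $g$ gives
\begin{equation}\label{eq:alpha}
\Big|\frac1{\pi(\sA_i)}\int_{\sA_i}Kg\,\rmd\pi-\pi(g)\Big|\le\alpha/\delta .
\end{equation}
Take for $g(x)$ the probability that the first visit to $\sC$ of the $K$-chain started at $x$, time $0$ included, is in $\sA_j$. Then \eqref{eq:alpha} shows that $Q(i,j)$ is within $\alpha/\delta$ of a number which does not depend on $i$. Since $pQ=p$, it is within $2\alpha/\delta$ of $p_j$. Using \eqref{eq:alpha} also with $g=\1_{\sA_j}$ and $g=\1_\sC$, we obtain
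\begin{equation}\label{eq:close}
|Q(i,j)/p_j-1|\le\vartheta/8,\qquad|\mu_j/p_j-1|\le\vartheta/8 .
\end{equation}
It follows that $\mu_j\ge\delta/2$ and $Q(i,j)-(1-\vartheta)\mu_j\ge\vartheta\delta/2$. Thus
\begin{equation*}
S(i,j)=\{Q(i,j)-(1-\vartheta)\mu_j\}/\vartheta
\end{equation*}
is a Markov matrix.

Iterating $p=(1-\vartheta)\mu+\vartheta pS$ gives the multigamma representation
\begin{equation*}
p=(1-\vartheta)\sum_{k\ge0}\vartheta^k\mu S^k .
\end{equation*}
Simulating $S$ is expensive, but the first three terms can be rewritten without it. Indeed, $\mu Q=(1-\vartheta)\mu+\vartheta\mu S$ and $\mu Q^2=(1-\vartheta)\mu+\vartheta(1-\vartheta)\mu S+\vartheta^2\mu S^2$, so that
\begin{equation}\label{eq:identity}
\mu+\vartheta\mu S+\vartheta^2\mu S^2=\mu Q^2+\vartheta\mu Q+\vartheta^2\mu .
\end{equation}
The algorithm draws $k\ge0$ with probability $(1-\vartheta)\vartheta^k$. It then draws $j$ from $\mu Q^{2-k}$ if $k\le2$, and from $\mu S^k$ otherwise. It returns a local draw from $\sA_j$. By \eqref{eq:identity}, the output has law $\pi(\cdot\mid\sC)$.

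It remains to simulate $S(i,\cdot)$. Set $\beta=\delta/4$. Draw $j$ from $\mu$, flip a $\beta/\mu_j$-coin and a $\vartheta S(i,j)$-coin, and return $j$ if both give $1$; otherwise repeat. A round succeeds with probability $\beta\vartheta$, and the result has law $S(i,\cdot)$.

By Lemma~\ref{lem:factory}(ii), the first coin costs at most $C\delta^{-2}$ draws from $\mu$. For the second, note that one draw from $Q(i,\cdot)$ or $\mu$ gives a $t$-coin with
\begin{equation*}
t=\{1-Q(i,j)+(1-\vartheta)\mu_j\}/2,\qquad 2t=1-\vartheta S(i,j)\le1-\vartheta\delta/2 .
\end{equation*}
By Lemma~\ref{lem:factory}(i), a $2t$-coin, and so its complement, costs at most $C/(\vartheta\delta)$ draws. Altogether, a transition of $S$ uses at most $C\delta^{-3}\vartheta^{-2}$ draws, hence at most $C\delta^{-4}\vartheta^{-2}$ applications of $K$, in expectation.

The expected number of transitions of $S$ is at most $4\vartheta^3$. They therefore account for at most $C\vartheta\delta^{-4}\le1/2$ applications of $K$ if $c'$ is small. By \eqref{eq:alpha}, \eqref{eq:close} and Kac's lemma, the initial draw from $\mu$ and each of the at most two transitions of $Q$ use at most $(1+\vartheta)/\pi(\sC)$ applications of $K$ on average. The total is at most $4/\pi(\sC)$. Each application of $K$ comes with one location and at most one local draw.
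\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{sec:proof-reduction}

We may assume that $\Ltt=1$, $U(0)=0$ and $s\ge1$. Let $q$ be the density proportional to $\rme^{-\norm x/(2s)}$, and set
\begin{equation*}
M=\rme^A\int\rme^{-\norm x/(2s)}\rmd x\le\rme^A(4s\sqrt d)^d,\qquad Z=\int\rme^{-U(x)}\rmd x .
\end{equation*}
Then $\rme^{-U}\le Mq$ and $\log M\le C\Lambda$. Since $U(x)\le\norm x^2/2$, we have $1\le Z\le M$.

Set $b=1+10\log(2M)$ and $\varrho=s(A+b)$, so that $U(x)>b$ for $\norm x>\varrho$. Partition $\R^d$ into cubes of side $t=d^{-1/2}(\varrho+2)^{-1}$, one of them centered at $0$. As $\norm{\nabla U(x)}\le\norm x$, the oscillation of $U$ is at most $1$ on every cube which meets $\{\norm x\le\varrho\}$.

Take as cells the cubes at whose center $U\le b$. A location costs one query. A local draw costs at most $C$ queries on average, by rejection from the uniform distribution. Every cell has probability at least $\delta=t^d\rme^{-b-1}/M$. Using $d\log\Lambda\le d\log d+\Lambda$, we get $\log(1/\delta)\le C\Lambda$. Hence Proposition~\ref{prop:cells} applies if the constant in the theorem is large enough.

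Outside $\sC$ we have $U\ge b-1$. With $\epsilon=(2M)^{-5}$, this gives
\begin{equation*}
\rme^{-U}\1_{\sC^{\mathrm c}}\le\epsilon\,\rme^{-U/2}\le\epsilon Mq,\qquad \pi(\sC^{\mathrm c})\le\epsilon M\le1/32 .
\end{equation*}
One round of rejection sampling from $q$ is a $Z/M$-coin. By Lemma~\ref{lem:factory}(ii) with $\beta=1/(2M)$, a $1/(2Z)$-coin costs at most $CM^2$ queries.

The algorithm is now as follows. With probability $2M\epsilon$, draw $X$ from $q$, flip a $1/(2Z)$-coin and a coin with parameter $\rme^{-U(X)}\1_{\sC^{\mathrm c}}(X)/\{\epsilon Mq(X)\}$, and return $X$ if both give $1$. This stage produces the sub-probability density $\pi\1_{\sC^{\mathrm c}}$ at an expected cost $CM^3\epsilon\le C$. If nothing has been returned, which happens with probability $\pi(\sC)$, return the sample given by Proposition~\ref{prop:cells}. The output has law $\pi$, and $4n/\pi(\sC)\le5n$. \qed

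\subsection{An exact proximal step}

In this subsection and the next, $\Ltt=1$, $U(0)=0$ and
\begin{equation*}
\gamma=\{2\uppi\sqrt d\,\log(12d)\}^{-1}.
\end{equation*}
The proximal sampler \cite{LST} is the Gibbs sampler $P_\gamma$ which, from $x$, draws $y$ from $\mathrm N(x,\gamma\mathrm I)$ and then draws the new state from
\begin{equation*}
\pi_y(x')\propto\exp\{-U(x')-\norm{x'-y}^2/(2\gamma)\}.
\end{equation*}
Theorem~\ref{thm:reduction} requires exact invariance, so the approximate sampler for $\pi_y$ of \cite{FYC} is not sufficient. We correct it on a rare event, using the rotation argument of Maurey and Pisier \cite{Pisier}. For Lipschitz perturbations of a Gaussian, an exact sampler is given in \cite{VN}.

\begin{lemma}\label{lem:rgo}
Assume \Hr{H:smooth} with $\Ltt=1$. An exact sample from $\pi_y$ can be obtained with at most $C\log(2+\norm y)$ queries in expectation.
\end{lemma}

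\begin{proof}
Let $x_0=0$ and $x_{j+1}=y-\gamma\nabla U(x_j)$, so that $\norm{x_{j+1}-x_j}\le\gamma^j\norm y$. Take $j=2+\lceil\log(2+\norm y)\rceil$. In the variable $z=(x'-x_j)/\sqrt\gamma$, the density of $\pi_y$ with respect to the standard Gaussian law is proportional to $\rme^{-\phi}$, where
\begin{equation*}
\phi(z)=U(x_j+\sqrt\gamma z)+\ps{x_j-y}{z}/\sqrt\gamma .
\end{equation*}
The gradient of $\phi$ is $\gamma$-Lipschitz, and $\norm{\nabla\phi(0)}=\norm{x_{j+1}-x_j}/\sqrt\gamma\le\gamma$. Let $\nu$ be the standard Gaussian law on pairs $(z,z')$, and set $F=\phi(z')-\phi(z)$. It suffices to sample from the law proportional to $\rme^F\nu$ and keep $z$.

Set $k=4d$, $\lambda=\log(3k)$ and $u=\lambda\uppi/2$, so that $u\gamma=1/(4\sqrt d)$. Let $z_t=z\cos t+z'\sin t$ and $t_i=i\uppi/(2k)$. The quantity $H=\norm{z_t}^2+\norm{\dot z_t}^2$ does not depend on $t$. The function $g(t)=\ps{\nabla\phi(z_t)}{\dot z_t}$ is $\gamma(2H+1)$-Lipschitz and $F=\int_0^{\uppi/2}g(t)\,\rmd t$. Comparing this integral with its Riemann sum gives
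\begin{equation}\label{eq:riemann}
\lambda F\le\frac1k\sum_{i=0}^{k-1}u\,g(t_i)+\frac{2H+1}{16d}.
\end{equation}

Define a law $\tilde\nu$ on pairs as follows, with $\sigma^{-2}=1-1/(2d)$. Choose $i$ uniformly, draw $z_{t_i}$ from $\mathrm N(0,\sigma^2\mathrm I)$, draw $\dot z_{t_i}$ from $\mathrm N(\sigma^2u\nabla\phi(z_{t_i}),\sigma^2\mathrm I)$, and rotate back to $(z,z')$. Then
\begin{equation*}
w:=\frac{\rmd\tilde\nu}{\rmd\nu}=\frac{\sigma^{-2d}}k\sum_{i=0}^{k-1}\exp\Big\{\frac H{4d}+u\,g(t_i)-\frac{\sigma^2u^2}2\norm{\nabla\phi(z_{t_i})}^2\Big\},
\end{equation*}
which can be computed with $k$ queries. We have $\sigma^{-2d}\ge1/2$ and $\sigma^2u^2\norm{\nabla\phi(z_{t_i})}^2/2\le(1+H)/(8d)$. By Jensen's inequality and \eqref{eq:riemann},
\begin{equation*}
w\ge\tfrac12\rme^{\lambda F-3/16}\ge\tfrac13\rme^{\lambda F}=k\,\rme^{\lambda(F-1)}\ge k\,(\rme^{F-1}-1)_+ .
\end{equation*}

Now repeat the following round until a pair is accepted. With probability $1-1/k$, draw from $\nu$ and accept with probability $1\wedge\rme^{F-1}$. Otherwise, draw from $\tilde\nu$ and accept with probability $(k-1)(\rme^{F-1}-1)_+/w$. The accepted measure in one round is $(1-1/k)\rme^{F-1}\nu$. Since $\nu(F)=0$, its mass is at least $3/(4\rme)$. A round costs at most $C$ queries on average.
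\end{proof}

\subsection{Proof of Theorem~\ref{thm:PI} and Theorem~\ref{thm:main}(a)}\label{sec:proof-a}

We use \cite[Theorems~3 and~4]{CCSW}: one step of $P_\gamma$ divides the divergence from $\pi$ by at least $(1+\gamma/\kappa)^2$. This holds for the $\chi^2$ divergence under the Poincar\'e inequality with constant $\kappa$, and for the relative entropy under the log-Sobolev inequality with constant $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:PI}]
We may assume $R\ge1$. We first check \Hr{H:growth}. Let $\omega_d$ be the volume of the unit ball. By Markov's inequality, and by exponential concentration under the Poincar\'e inequality \cite[Section~4.4]{BGL},
\begin{equation}\label{eq:tails}
Z=\int\rme^{-U(x)}\rmd x\le2\rme^\Delta(2R)^d\omega_d,\qquad \pi(\norm\cdot\ge t)\le3\rme^{-(t-R)_+/\sqrt\kappa}.
\end{equation}
By \Hr{H:smooth} and Jensen's inequality, $Z\pi(\ball x1)\ge\omega_d\,\rme^{-U(x)-1/2}$. Together with \eqref{eq:tails}, this gives \Hr{H:growth} with $s=R+\sqrt\kappa$ and $A=\Delta+d\log(2R)+4$. Hence $\Lambda\le C(d+\Delta)\iota$.

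Applying the $\chi^2$ bound to the initial law $\pi(\cdot\mid\sA)$ gives $\alpha_{P_\gamma}(n)\le(1+\gamma/\kappa)^{-n}$. To make the cost of a step uniformly bounded, let $P$ be the variant of $P_\gamma$ which keeps the current state when $\norm y>\varrho$. It still leaves $\pi$ invariant, because for each $y$ the update preserves $\pi_y$. Coupling the two stationary chains gives
\begin{equation*}
\alpha_P(n)\le(1+\gamma/\kappa)^{-n}+n\,\PP(\norm{X+\sqrt\gamma\,\xi}>\varrho),
\end{equation*}
where $X$ has law $\pi$ and $\xi$ is an independent standard Gaussian vector. By \eqref{eq:tails}, the condition of Theorem~\ref{thm:reduction} holds with $n=\lceil C\kappa\Lambda/\gamma\rceil$ and $\varrho=C\{R+\sqrt\kappa(\Lambda+\log n)\}$. By Lemma~\ref{lem:rgo}, a transition of $P$ costs at most $C\iota$ queries on average, from any state. The total is at most $Cn\iota\le C\kappa d^{1/2}(d+\Delta)\iota^3$.
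\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Theorem~\ref{thm:PI} gives the bound with $d$ in place of the minimum. For $\varepsilon>0$, run $P_\gamma$ from $\mathrm N(0,\mathrm I)$. By \eqref{eq:tails} and $U(x)\le\norm x^2/2$, the initial relative entropy is at most $H_0=Cd\log(2\kappa d)$. By Pinsker's inequality, $C(\kappa/\gamma)\log(H_0/\varepsilon)$ steps reach accuracy $\varepsilon$.

The relative entropy stays below $H_0$ along the chain. The transport inequality implied by the log-Sobolev inequality \cite{BG} then shows that every iterate has first moment at most $(\kappa d)^{1/2}+(2\kappa H_0)^{1/2}$. By Lemma~\ref{lem:rgo} and Jensen's inequality, each step costs at most $C\log(2\kappa d)$ queries on average. This gives the bound with $\log(1/\varepsilon)$.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

Throughout this section $d$ is larger than a universal constant. We write $z=(y,x)\in\R^{17}\times\R^{d-17}$ and set
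\begin{gather*}
D=d^{14},\qquad r=2D^{1/2},\qquad\rho=d^{1/2}r,\qquad Y=2dr,\qquad\ell=7Y=28d^8,\\
m=2d/D,\qquad N=4\big\lfloor\rme^{10^{-5}(d-17)}\big\rfloor,\qquad G=\int_{\R^{d-17}}\rme^{-\norm x^2}\rmd x .
\end{gather*}
Let $\eta\in(0,1/4]$ be a multiple of $4/N$. No constant below depends on $\eta$.

Each vertex of the network will be a \emph{room}, which has width $d$ in the variable $y$ and sits at a random address $x_v$. Each edge will be a \emph{tube}, which leaves its two rooms along a random ray of $\R^{17}$. A tube can only be detected inside a cone of angle $O(1/d)$ around this ray, so that finding it takes about $d^{16}$ queries. A Brownian motion in the room also needs a time of order $d^{16}$ to come within unit distance of the ray. The dimension $17$ is chosen so that the time $\ell^2$ needed to traverse a tube is of the same order.

\subsection{Construction of the potentials}

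\paragraph{The network.}
Split $N$ vertices into two sets $\sV_+$ and $\sV_-$ of equal size, and fix a root $o\in\sV_+$. The edges have four colors, and each color class is a perfect matching. The four matchings are independent, and parallel edges are allowed. For the colors $1,2,3$, the matching is uniform among those with no edge between $\sV_+$ and $\sV_-$. For the color $0$, it is uniform among those with exactly $\eta N/2$ such edges. These are called \emph{crossing} edges.

We add independent marks. Set $x_o=0$, and for $v\ne o$ let $x_v$ be uniform on the sphere of radius $\rho$ in $\R^{d-17}$. Fix orthonormal vectors $\mathbf e_0,\dots,\mathbf e_3$ in $\R^{17}$. For an edge $e$ of color $i$, let $\theta_e$ be uniform on the cap $\{\norm\theta=1,\ \norm{\theta-\mathbf e_i}\le1/4\}$.

Call the network \emph{good} if
\begin{equation}\label{eq:orth}
|\ps{x_v}{x_w}|\le\rho^2/100\qquad\text{for all }v\ne w,
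\end{equation}
and if, on each of $\sV_+$ and $\sV_-$, the cubic graph formed by the colors $1,2,3$ has second adjacency eigenvalue at most $2.9$.

By Friedman's theorem \cite{Friedman}, the union of three independent uniform perfect matchings on $N/2$ points satisfies this eigenvalue bound, except with a probability which is polynomially small in $N$. By concentration on the sphere, for any fixed $x$,
\begin{equation}\label{eq:sphere}
\PP\big(|\ps x{x_w}|>\norm x\rho/100\big)\le2\rme^{-(d-17)/20000}\le CN^{-5}.
\end{equation}
Hence there is a universal $b\in(0,1/2]$ such that
\begin{equation}\label{eq:good}
\PP(\text{the network is not good})\le CN^{-b}.
\end{equation}
Until Section~\ref{sec:explore} we fix a good network.

By \eqref{eq:orth}, $\rho\le\norm{x_v-x_w}\le2\rho$ for $v\ne w$. Moreover, for two disjoint sets of at most two vertices, the convex hulls of their addresses are at distance at least $\rho/2$. Indeed, one of the two sets does not contain the root, so the squared distance is at least $\rho^2(1/2-4/100)$.

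For an edge $e$ with endpoints $v,w$, let $\delta_e(y)=\dist(y,\R_+\theta_e)$ and
\begin{equation*}
\sK_e=\{y:\delta_e(y)\le2\norm y/d\},\qquad
\sS_e=\{z:\norm y\ge d/2,\ y\in\sK_e,\ \dist(x,[x_v,x_w])\le r\}.
\end{equation*}
Edges which share a vertex have different colors, so their cones $\sK_e$ meet only at $0$. Therefore the closed sets $\sS_e$ are pairwise disjoint. The edge $e$ will affect the potential only inside $\sS_e$.

\paragraph{The tubes.}
Fix a smooth embedded curve $\Gamma_*$ in the plane, made of the half-lines $(-\infty,0]\times\{0\}$ and $(-\infty,0]\times\{1\}$ joined by an arc in $[0,1]^2$. We take it symmetric under $(a,t)\mapsto(a,1-t)$. For an edge $e$ with endpoints $v,w$, map $\Gamma_*$ into $\R^d$ by the similarity
\begin{equation*}
(a,t)\mapsto\big((s_e+\norm{x_w-x_v}\,a)\,\theta_e,\ x_v+t(x_w-x_v)\big),
\end{equation*}
and let $\Gamma_e$ be the part of the image where $\ps y{\theta_e}\ge0$. It joins $(0,x_v)$ to $(0,x_w)$. We choose $s_e$ so that its length is exactly $\ell$. Its two straight parts then have length $s_e\ge3Y$.

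The ratio of the similarity is at least $\rho$, and $\rho/r\to\infty$. So the points with $\ps y{\theta_e}>0$ and $\dist(z,\Gamma_e)<r$ have smooth normal coordinates $(u,\xi)$. Here $u\in(0,\ell)$ is arc length and $\norm\xi=\dist(z,\Gamma_e)$. We write $\xi=(\xi',\xi'')\in\R^{16}\times\R^{d-17}$, where $\xi'$ is the component of $y$ orthogonal to $\theta_e$. On the straight parts, $\xi''$ is $x-x_v$ or $x-x_w$, up to a linear isometry. As $\Gamma_e$ is planar, the Euclidean metric reads
\begin{equation}\label{eq:metric}
J^2\rmd u^2+\norm{\rmd\xi}^2,\qquad J=1-k_e(u)\xi_1''\in[1/2,3/2],
\end{equation}
where $k_e$ is the signed curvature and $\xi''_1$ is the normal coordinate in the plane of the curve.

\paragraph{The rooms.}
Fix two smooth nondecreasing functions $\zeta$ and $\varphi$. The function $\zeta$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The function $\varphi$ is concave on $\R_+$, with $\varphi(t)=t$ on $[0,1/2]$ and $\varphi=1$ on $[2,\infty)$. For a vertex $v$, set
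\begin{equation*}
V_v(y)=\frac{\norm y^2}{d^2}\Big[1-\zeta\Big(\frac{\norm y}d\Big)\sum_{e\ni v}\Big\{1-\varphi\Big(\frac{d^2\delta_e(y)^2}{\norm y^2}\Big)\Big\}\Big].
\end{equation*}
The term of $e$ vanishes outside $\sK_e$, so $0\le V_v(y)\le\norm y^2/d^2$. The $j$-th derivative of the expression in braces is $O((d/\norm y)^j)$ for $j\le2$. It follows that $V_v$ is smooth and $\norm{\nabla^2V_v}\le C$.

Write $\delta_v=\min_{e\ni v}\delta_e$. On $\{\norm y\ge d\}$, the function $V_v$ is homogeneous of degree $2$ and
\begin{equation}\label{eq:V}
\min\{\delta_v(y)^2,\norm y^2/(2d^2)\}\le V_v(y)\le\delta_v(y)^2 .
\end{equation}
Define the room of $v$ and the tube of $e$ by
\begin{equation*}
\sO_v=\{\norm y<2Y,\ \norm{x-x_v}<r\},\qquad\sO_e=\{\norm y>Y,\ \dist(z,\Gamma_e)<r\}\subset\sS_e ,
\end{equation*}
and set
\begin{equation*}
W(z)=\begin{cases}\min\{V_v(y)+\norm{x-x_v}^2,\,r^2\}&\text{on }\sO_v,\\ \dist(z,\Gamma_e)^2&\text{on }\sO_e,\\ r^2&\text{elsewhere.}\end{cases}
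\end{equation*}

\begin{lemma}\label{lem:W}
The function $W$ is well defined and continuous, and $W(z)\le\norm z^2$. On $\{W<r^2\}$ it is smooth, and
\begin{equation*}
\norm z\le\ell,\qquad\norm{\nabla^2W}\le C,\qquad\norm{\nabla W}^2\le CW .
\end{equation*}
On $\{2\le W<r^2\}$ we also have $\norm{\nabla W}^2\ge W/d^2$.
\end{lemma}

\begin{proof}
The rooms are pairwise disjoint, and so are the tubes. Let $z\in\sO_e$ with $\norm y<2Y$. Its nearest point on $\Gamma_e$ lies on a straight part, so $z\in\sO_v$ for an endpoint $v$ of $e$. Since $\delta_e(y)^2<r^2\le\norm y^2/(4d^2)$, \eqref{eq:V} gives $V_v(y)=\delta_e(y)^2$, and the two definitions of $W$ agree. Conversely, by \eqref{eq:V}, a point of $\sO_v$ with $\norm y>Y$ and $W<r^2$ belongs to a tube.

Thus, for $t<r^2$, the set $\{W\le t\}$ is a compact subset of the union of the rooms and tubes. This gives continuity and smoothness. The bound $W(z)\le\norm z^2$ holds because $\ball0r\subset\sO_o$. The upper bounds on the derivatives follow from \eqref{eq:metric}, from $\norm{\nabla^2V_v}\le C$ and from $V_v\ge0$.

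In a tube, $\norm{\nabla W}^2=4W$. In a room with $\norm y\le d$, we have $V_v\le1$, so $\norm{\nabla W}^2\ge4(W-1)$. Finally let $\norm y>d$ in a room. If $\delta_v^2<\norm y^2/(2d^2)$, then $\norm{\nabla V_v}^2=4V_v$. Otherwise $V_v\ge\norm y^2/(2d^2)$, and homogeneity gives $\norm{\nabla V_v}^2\ge4V_v^2/\norm y^2\ge2V_v/d^2$. This proves the last claim.
\end{proof}

\paragraph{The potential.}
Fix a nonincreasing $\mathrm C^2$ function $\psi$ on $\R_+$, equal to $1$ on $[0,2]$ and to $(3-t)_+^3$ on $[5/2,\infty)$. Define
\begin{align*}
U_0(z)&=\int_0^{W(z)}\psi(t/D)\,\rmd t+\zeta\Big(\frac{W(z)}{2D}\Big)\frac{m\norm z^2}2,\\
B_e(z)&=\zeta\Big(\frac{\ps y{\theta_e}}d\Big)\big\{1-\zeta(\delta_e(y)^2)\big\}\Big\{1-\zeta\Big(\frac{2\dist(z,\Gamma_e)^2}D\Big)\Big\},\\
U&=U_0-9\log d\,\sum_eB_e .
\end{align*}
On $\Omega=\{W\le D\}$ we have $U_0=W$. On $\{W\ge3D\}$, $U_0$ is a constant plus $m\norm z^2/2$. This Gaussian background hides the network and leads back to the root. The term $B_e$ raises the density along $\Gamma_e$, and its support is contained in $\sS_e\cap\Omega$. In particular,
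\begin{equation}\label{eq:perturb}
\rme^{-U_0}\le\rme^{-U}\le d^9\rme^{-U_0}.
\end{equation}
Divide each tube into two halves, according to which of $x_v$ and $x_w$ is closer to $x$. Let $\Omega_v$ be the part of $\Omega$ lying in $\sO_v$ or in one of the four half tubes at $v$. Up to a null set, the $\Omega_v$ partition $\Omega$. Set
\begin{equation*}
\Omega_-=\bigcup_{v\in\sV_-}\Omega_v,\qquad\Omega'=\{W\le D/2\},\qquad Z=\int\rme^{-U(z)}\rmd z .
\end{equation*}

\begin{lemma}\label{lem:U}
\begin{enumerate}[label=(\roman*)]
\item The function $U$ is $\mathrm C^3$, $\norm{\nabla^2U_0}\le C$, $\norm{\nabla^2U}\le C\log d$, and $\nabla^2U=m\mathrm I$ for $\norm z>\ell$. Moreover $U(0)=0$, $\nabla U(0)=0$ and $\inf U\ge-9\log d$.
\item The mass $\pi(\Omega_v)$ does not depend on $v$. In addition,
\begin{equation*}
1\le Z\le CNGd^{17},\qquad\pi(\Omega')\ge1-\rme^{-D/4},\qquad\int\norm z\,\rmd\pi\le2\ell .
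\end{equation*}
In particular, $\pi(\Omega_-)\ge1/2-\rme^{-D/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the chain rule, Lemma~\ref{lem:W}, $r^2=4D$, $m\ell^2\le Cd^3\le D$ and $\norm{\nabla^2B_e}\le C$.

For (ii), consider first $\Omega_v\cap\{\norm y\le Y\}$. This set, and the function $U$ on it, are described by fixed expressions in $\norm{x-x_v}$, $\norm y$ and $\min\{\delta_v(y),2\norm y/d\}$. The four cones at $v$ are congruent and do not overlap. So the mass of this set does not depend on $v$.

Next, in normal coordinates, the set $\Omega\cap\sO_e$ and the function $U$ on it do not depend on $e$ and are symmetric in $\xi_1''$. The curvature term of the Jacobian in \eqref{eq:metric} therefore integrates to zero, and all the sets $\Omega\cap\sO_e$ have the same mass. By the symmetry of $\Gamma_*$, the two halves share it equally. This proves the first claim.

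By \eqref{eq:V}, $\int_{\norm y<2Y}\rme^{-V_v}\rmd y\le C(d^{17}+Y)$. On the support of $B_e$ we have $\norm{\xi'}\le1$ and $W\ge\norm{\xi''}^2$. Hence
\begin{equation*}
\int_{\Omega_v}\rme^{-U}\le CG(d^{17}+\ell+d^9\ell)\le CGd^{17}.
\end{equation*}
The root room alone gives $Z\ge1$. Outside $\Omega'$ we have $U\ge D/2-9\log d$, and $U\ge2D+m\norm z^2/2$ for $\norm z>\ell$. So the integral of $(1+\norm z)\rme^{-U}$ outside $\Omega'$ is at most $\rme^{-D/2+Cd\log d}$. The remaining claims follow.
\end{proof}

\subsection{The log-Sobolev inequality}

\begin{proposition}\label{prop:lsi}
For a good network, $\pi\propto\rme^{-U}$ satisfies the log-Sobolev inequality with constant $d^C+Cd^{16}/\eta$.
\end{proposition}

Only the coefficient of $1/\eta$ has to be sharp. It comes from the first of the three lemmas below. In the other two, any polynomial loss is harmless.

Let $f$ be bounded and Lipschitz. Let $\nu$ be the probability measure on $\R^{d-17}$ with density proportional to $\rme^{-\norm x^2}\1\{\norm x^2\le D/8\}$. Its normalizing constant is at least $G/2$. Set $\bar f_v(y)=\int f(y,x_v+x)\,\nu(\rmd x)$, and let $f_v$ be the average of $\bar f_v$ over $\ball0{3d}\subset\R^{17}$. Let $f_+$ and $f_-$ be the averages of $f_v$ over $\sV_+$ and $\sV_-$.

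\begin{lemma}\label{lem:sharp}
We have
\begin{equation*}
\frac1N\sum_{v\in\sV_+}(f_v-f_+)^2+\frac1N\sum_{v\in\sV_-}(f_v-f_-)^2+\eta(f_+-f_-)^2\le Cd^{16}\cE(f).
\end{equation*}
\end{lemma}

\begin{proof}
Write $I(\sA)=G^{-1}\int_\sA\norm{\nabla f}^2\rme^{-U}$. Fix an edge $e$ with endpoints $v,w$, and measure $u$ from $v$. Let $F(u)$ be the average of $f$ at the point $(u,\xi',\xi'')$, where $\xi'$ is uniform on $\ball0{1/2}$ and $\xi''$ has law $\nu$. For $u\in[d,\ell-d]$, these points satisfy $B_e=1$ and $\rme^{-U}\ge cd^9\rme^{-\norm{\xi''}^2}$. By \eqref{eq:metric} and the Cauchy--Schwarz inequality, for $u,u'\in[d,\ell-d]$,
\begin{equation}\label{eq:along}
\{F(u)-F(u')\}^2\le C\ell d^{-9}I(\sS_e)\le Cd^{-1}I(\sS_e).
\end{equation}

We next compare $F$ with $f_v$. For $\norm y\le3d$ and $\norm{x-x_v}^2\le D/8$, we have $U\le9+\norm{x-x_v}^2$. Therefore
\begin{equation*}
\int_{\ball0{3d}}\norm{\nabla\bar f_v}^2\rmd y\le CI(\sO_v).
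\end{equation*}
For $u\in[d,2d]$, let $F_t(u)$ be the average of $\bar f_v$ over the $16$-dimensional disc of radius $t$ which is centered at $u\theta_e$ and orthogonal to $\theta_e$. Thus $F=F_{1/2}$. Let $E(u)$ be the integral of $\norm{\nabla\bar f_v}^2$ over the disc of radius $d$. The Poincar\'e inequality on a disc gives
\begin{equation*}
|F_t(u)-F_{t'}(u)|\le Ct^{-7}E(u)^{1/2}\qquad\text{for }t\le t'\le\min(2t,d).
\end{equation*}
Summing over dyadic scales yields $|F(u)-F_d(u)|^2\le CE(u)$. So the averages of $F$ and $F_d$ over $[d,2d]$ have squared difference at most $Cd^{-1}I(\sO_v)$.

The second of these is the average of $\bar f_v$ over a cylinder which fills a fixed proportion of $\ball0{3d}$. By the Poincar\'e inequality on this ball, its squared distance to $f_v$ is at most $Cd^{-15}I(\sO_v)$. Arguing in the same way at $w$ and using \eqref{eq:along}, we get
\begin{equation*}
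(f_v-f_w)^2\le Cd^{-1}\{I(\sO_v)+I(\sS_e)+I(\sO_w)\}.
\end{equation*}
Let $\Sigma$ be the sum of the left-hand side over all edges. By Lemma~\ref{lem:U},
\begin{equation*}
\Sigma\le Cd^{-1}G^{-1}Z\,\cE(f)\le CNd^{16}\cE(f).
\end{equation*}
The eigenvalue bound gives $\sum_\pm\sum_{v\in\sV_\pm}(f_v-f_\pm)^2\le10\Sigma$. For a crossing edge with $v\in\sV_+$ and $w\in\sV_-$,
\begin{equation*}
(f_+-f_-)^2\le3\{(f_+-f_v)^2+(f_v-f_w)^2+(f_w-f_-)^2\}.
\end{equation*}
The $\eta N/2$ crossing edges have distinct endpoints, so that $(\eta N/2)(f_+-f_-)^2\le33\Sigma$.
\end{proof}

\begin{lemma}\label{lem:local}
We have $\sum_v\int_{\Omega_v\cap\Omega'}(f-f_v)^2\rmd\pi\le d^C\cE(f)$.
\end{lemma}

\begin{proof}
Consider the sets
\begin{align*}
\sA_v&=\{\norm y<2Y,\ V_v(y)\le D/2\}\times\{\norm{x-x_v}^2\le D/2\},\\
\sA_e&=\{Y/2\le u\le\ell-Y/2,\ \norm\xi^2\le D/2\}.
\end{align*}
They are contained in $\Omega$, and each point belongs to at most two of them. The set $\Omega_v\cap\Omega'$ is covered by $\sA_v$ and the four $\sA_e$ with $e\ni v$. By \eqref{eq:perturb}, we may work with the measure $\rme^{-W}\rmd z$. We first show that its restriction to each of these sets has Poincar\'e constant at most $d^C$.

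On $\sA_e$ we have $W=\norm\xi^2$ by \eqref{eq:V}. Up to the bounded factors in \eqref{eq:metric}, the measure is the product of Lebesgue measure on an interval and a Gaussian restricted to a ball. Its Poincar\'e constant is at most $C\ell^2$.

On $\sA_v$ the measure is again a product, and only the factor in $y$ needs an argument. Its support is star-shaped about $0$ and contains the unit ball. For a unit vector $\theta$ and $t'\le t$, we have $V_v(t'\theta)\le V_v(t\theta)+1$. So, for $1/2\le s\le1\le t$ with $t\theta$ in the support, and any Lipschitz $g$,
\begin{equation*}
\{g(t\theta)-g(s\theta)\}^2\rme^{-V_v(t\theta)}\le CY\int_s^t\norm{\nabla g(t'\theta)}^2\rme^{-V_v(t'\theta)}\rmd t' .
\end{equation*}
Integrating in polar coordinates and using the Poincar\'e inequality on the unit ball gives a constant at most $CY^{18}$.

Each of the sets has mass at most $d^CG$. For $e\ni v$, the intersection $\sA_v\cap\sA_e$ has mass at least $cG$. The probability measure which defines $f_v$ is supported in $\sA_v$ and has density at most $CG^{-1}\rme^{-W}$. Hence the means of $f$ over $\sA_v$ and $\sA_e$ are at squared distance at most
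\begin{equation*}
d^CG^{-1}\int_{\sA_v\cup\sA_e}\norm{\nabla f}^2\rme^{-W}
\end{equation*}
from $f_v$. Summing the local Poincar\'e inequalities completes the proof.
\end{proof}

The next lemma expresses that the background contains no traps.

\begin{lemma}\label{lem:hardy}
For any bounded Lipschitz $g$,
\begin{equation*}
\Ent(g^2)+\pi(g^2)\le d^C\Big\{\cE(g)+\int_{\Omega'}g^2\rmd\pi\Big\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $H=\norm{\nabla U_0}^2/2-\operatorname{tr}\nabla^2U_0$. Integration by parts and Young's inequality give
\begin{equation}\label{eq:ibp}
\int g^2H\rme^{-U_0}\le2\int\norm{\nabla g}^2\rme^{-U_0}.
\end{equation}
We have $H\ge-Cd$ everywhere. We claim that $H\ge d^{-C}(1+\norm z^2)$ outside $\Omega'$.

If $D/2\le W\le2D$, then $\nabla U_0=a\nabla W+a'mz$ with $a\ge1$ and $a'\in[0,1]$. By Lemma~\ref{lem:W}, $\norm{\nabla W}\ge d^6/2$ and $m\norm z\le1$. Hence $H\ge1$, which suffices since $\norm z\le\ell$.

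If $W\ge2D$, then, with $\psi$ and $\psi'$ evaluated at $t=W/D$,
\begin{equation*}
H=\Big(\frac{m^2\norm z^2}2-md\Big)+\Big(\frac{\psi^2}2-\frac{\psi'}D\Big)\norm{\nabla W}^2+\psi\,\big(m\ps z{\nabla W}-\operatorname{tr}\nabla^2W\big).
\end{equation*}
The last two terms are absent for $W\ge3D$. Since $\norm z^2\ge W\ge2D$, the first term is at least $m^2\norm z^2/4$. By Lemma~\ref{lem:W}, the absolute value of the third is at most
\begin{equation*}
C\psi\,d^3D^{-1}\norm{\nabla W}^2=Cd^{-1/2}\psi\,D^{-3/4}\norm{\nabla W}^2 .
\end{equation*}
The second term dominates it, because $\psi^2/2-\psi'/D\ge\psi D^{-3/4}/2$. This inequality is clear if $\psi\ge D^{-3/4}$. If $0<\psi<D^{-3/4}$, then $3-t<D^{-1/4}$ and $-\psi'=3\psi/(3-t)\ge3D^{1/4}\psi$. The claim follows.

Combining the claim with \eqref{eq:ibp} and \eqref{eq:perturb}, we obtain
\begin{equation}\label{eq:moment}
\int g^2(1+\norm z^2)\,\rmd\pi\le d^C\Big\{\cE(g)+\int_{\Omega'}g^2\rmd\pi\Big\}.
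\end{equation}
Let $\rme^h$ be the density of $\pi$ with respect to the standard Gaussian law. By Lemma~\ref{lem:U}, $|h|+\norm{\nabla h}^2\le d^C(1+\norm z^2)$. The Gaussian log-Sobolev inequality applied to $g\rme^{h/2}$ reads
\begin{equation*}
\Ent(g^2)+\int g^2h\,\rmd\pi\le2\int\norm{\nabla g+g\nabla h/2}^2\rmd\pi .
\end{equation*}
Together with \eqref{eq:moment}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lsi}]
Define $\chi_0$ on the rooms and tubes as follows. It equals $\1_{\sV_+}(v)$ on $\sO_v$. Along a tube, it is the function of $u$ which takes the values of the two rooms on $[0,3Y]$ and $[4Y,7Y]$ and is affine in between. Set $\chi=\chi_0\{1-\zeta(W/D)\}$, extended by $0$. Then $\chi$ is Lipschitz, $0\le\chi\le1$ and $\norm{\nabla\chi}\le C$.

On $\Omega_v\cap\Omega'$ we have $\chi=\1_{\sV_+}(v)$, unless $v$ is one of the $\eta N$ endpoints of crossing edges. By Lemma~\ref{lem:U}, the sets $\Omega_v$ of these endpoints and the complement of $\Omega'$ have total probability at most $2\eta$. Hence $\cE(\chi)\le C\eta$.

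Let $g=f-f_--(f_+-f_-)\chi$. On $\Omega_v$ with $v\in\sV_\pm$,
\begin{equation*}
g=(f-f_v)+(f_v-f_\pm)+(f_+-f_-)\{\1_{\sV_+}(v)-\chi\}.
\end{equation*}
Lemmas~\ref{lem:sharp} and~\ref{lem:local} therefore give $\cE(g)+\int_{\Omega'}g^2\rmd\pi\le d^C\cE(f)$. By Lemma~\ref{lem:hardy}, $\Ent(g^2)+\pi(g^2)\le d^C\cE(f)$. The function $f-g$ takes its values in an interval of length $|f_+-f_-|$. By Lemmas~\ref{lem:entropy} and~\ref{lem:sharp},
\begin{equation*}
\Ent(f^2)\le d^C\cE(f)+C(f_+-f_-)^2\le(d^C+Cd^{16}/\eta)\,\cE(f).\qedhere
\end{equation*}
\end{proof}

\subsection{What an algorithm can learn}\label{sec:explore}

The network is now random again. There is $p=Cd^{-16}$ such that $\PP(y\in\sK_e)\le p$ for any fixed $y\ne0$.

Fix an algorithm. We regard its output as one last query, and we stop it after $q=\lfloor N^{b/2}\rfloor$ queries, with $b$ as in \eqref{eq:good}. We run it against a simulator which uncovers the network gradually. At any time some vertices and edges are \emph{revealed}, together with their marks. Initially only the root is revealed. A query $z=(y,x)$ is treated in two stages.
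\begin{enumerate}[label=(S\arabic*)]
\item If $\norm{x-x_v}\le\rho/4$ for some revealed $v$, take the earliest revealed such $v$ and \emph{test} each unrevealed edge $e$ at $v$. The edge $e$ and its other endpoint become revealed if $y\in\sK_e\setminus\{0\}$, or if $e$ has now been tested $\lceil1/(2p)\rceil$ times.
\item Return the value and the gradient at $z$ of the function $\hat U$ which is constructed like $U$, but from the revealed vertices and edges only. If the revealed addresses violate \eqref{eq:orth}, return $0$.
\end{enumerate}
The simulator never uses the partition into $\sV_+$ and $\sV_-$. Call a query \emph{lucky} if $|\ps x{x_w}|>\norm x\rho/100$ for some vertex $w$ which was unrevealed before the query.

\begin{lemma}\label{lem:simulate}
Suppose that the network is good, that the query $z$ is not lucky, and that before this query no unrevealed edge joins two revealed vertices. Then, after (S1), we have $\hat U=U$ in a neighborhood of $z$, and any room or tube containing $z$ belongs to a revealed vertex or edge.
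\end{lemma}

\begin{proof}
The functions $U$ and $\hat U$ can differ only on the closed sets $\{\norm{x-x_w}\le r\}$ with $w$ unrevealed, and $\sS_e$ with $e$ unrevealed. It suffices to show that $z$ is in none of them after (S1). A query in a set of the first kind is lucky.

Suppose that $z\in\sS_e$, where $e$ was unrevealed before the query. Name its endpoints so that $x$ is within distance $r\le\rho/100$ of $(1-t)x_v+tx_w$, with $t\le1/2$. Then $\norm x\le2\rho$, and by \eqref{eq:orth},
\begin{equation*}
\ps x{x_v}\ge(1/2-1/50)\rho^2\ \text{ if }v\ne o,\qquad\ps x{x_w}\ge(t-1/50)\rho^2\ \text{ if }w\ne o .
\end{equation*}
Since the query is not lucky, $v$ was revealed. So $w$ was not, and therefore $t\le1/25$. It follows that $\norm{x-x_v}\le\rho/4$, and no other vertex has this property. Thus $e$ is tested. As $y\in\sK_e\setminus\{0\}$, it becomes revealed.
\end{proof}

The simulator can also be run on the infinite $4$-regular tree with one edge of each color at every vertex, and with independent marks distributed as before. Give the root the sign $+$. Let the sign change across each edge of color $0$ independently with probability $\eta$, and across no other edge. In the finite network, give the sign $\pm$ to the vertices of $\sV_\pm$.

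In both cases, let $T'\le q$ be the number of simulated queries. Let $\hat v$ be the earliest revealed vertex whose room, or one of whose revealed half tubes, contains the output. Set $\hat v=o$ if there is no such vertex, if there is no output, or if the revealed addresses violate \eqref{eq:orth}.

\begin{lemma}\label{lem:couple}
The simulated runs on the network and on the tree can be coupled so that, with probability at least $1-Cq^2/N$, they coincide, signs of revealed vertices included, and at no time does an unrevealed edge join two revealed vertices.
\end{lemma}

\begin{proof}
Generate the network as it is needed. Whenever a vertex is revealed, \emph{expose} its four edges, by drawing their endpoints and directions without showing them to the algorithm. At most $Cq$ edges are exposed. The run depends on the graph only through the exposed edges. So, conditionally on the past, each matching is uniform among its admissible completions.

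Consider the exposure of an edge at $v$. If its color is not $0$, the new endpoint is on the side of $v$. If its color is $0$, it crosses with probability $k'/N'$. Here $k'$ is the number of crossing edges not yet exposed, and $N'$ is the number of vertices on the side of $v$ whose edge of color $0$ is not yet exposed. Thus $|k'/N'-\eta|\le Cq/N$.

Given its side, the endpoint is uniform among the vertices of that side which are still unmatched in this color. So it has been met before with probability at most $Cq/N$. If it is new, its address is an independent uniform point of the sphere. Each exposure can therefore be coupled with the one on the tree, except with probability $Cq/N$. A union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:tree}
On the tree,
\begin{equation*}
\PP(\hat v\text{ has sign }-)\le\tfrac12-\tfrac12\exp(-64\,p\,\eta\,\E[T']).
\end{equation*}
\end{lemma}

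\begin{proof}
Let $M$ be the number of edges revealed during the run. When an edge is tested, it has been tested fewer than $1/(2p)$ times before. Conditionally on the past, $\theta_e$ is therefore uniform on a subset of its cap of relative measure at least $1/2$. So the event $y\in\sK_e\setminus\{0\}$ has conditional probability at most $2p$. The number of edges revealed by the second rule in (S1) is at most $2p$ times the number of tests. A query causes at most four tests, whence $\E[M]\le16p\,\E[T']$.

The run, and with it $\hat v$, is independent of the signs. The path from $o$ to $\hat v$ consists of revealed edges. If $j\le M$ of them have color $0$, the conditional expectation of the sign of $\hat v$ given the run is $(1-2\eta)^j\ge\rme^{-4\eta M}$. Jensen's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:proof-b}

Let $\Ltt=C\log d$ be the Hessian bound of Lemma~\ref{lem:U}. Let $\eta$ be the smallest multiple of $4/N$ which exceeds $C_0d^{16}(\log d)/\kappa$, where $C_0$ is a large universal constant. If the constants in $d^C\le\kappa\le\rme^{cd}$ are suitably chosen, then
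\begin{equation}\label{eq:eta}
\eta\le2C_0d^{16}(\log d)/\kappa\le1/4,\qquad \kappa d+1\le q^{1/2}.
\end{equation}
By Lemma~\ref{lem:U} and Proposition~\ref{prop:lsi}, the dilated potential $U(\Ltt^{-1/2}\,\cdot)$ belongs to $\cU(d,\kappa)$ for every good network.

Consider an algorithm with error at most $\varepsilon$ and expected number of queries at most $\bar T$ on $\cU(d,\kappa)$. We may assume $\bar T\le\kappa d$, since otherwise there is nothing to prove. Undoing the dilation gives an algorithm with the same guarantees for the potential $U$ of every good network.

Let $\mathsf F$ be the event that the network is not good, or that some simulated query is lucky, or that the coupling of Lemma~\ref{lem:couple} fails. In the simulated run, the unrevealed addresses are independent of the past. By \eqref{eq:good}, \eqref{eq:sphere} and Lemma~\ref{lem:couple},
\begin{equation*}
\PP(\mathsf F)\le CN^{-b}+CqN^{-4}+Cq^2/N\le CN^{-b}\le1/q .
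\end{equation*}
Outside $\mathsf F$, Lemma~\ref{lem:simulate} and induction show that the true run, the simulated run and the run on the tree agree for the first $q$ queries. Hence, on the tree,
\begin{equation*}
\E[T']\le\bar T+1+q\,\PP(\mathsf F)\le\bar T+2 .
\end{equation*}
By Markov's inequality and \eqref{eq:eta}, the probability that the network is good and the true run has not produced its output within $q$ queries is at most $q^{-1/2}$.

For every good network, the true output lies in $\Omega_-$ with probability at least $1/2-\rme^{-D/4}-\varepsilon$, by Lemma~\ref{lem:U}. If this happens within $q$ queries and outside $\mathsf F$, then $\hat v$ has sign $-$, by Lemma~\ref{lem:simulate}. Together with Lemma~\ref{lem:tree}, this gives a universal $c'>0$ such that
\begin{equation*}
\tfrac12-\varepsilon-\rme^{-c'd}\le\tfrac12-\tfrac12\exp\{-64\,p\,\eta\,(\bar T+2)\}.
\end{equation*}
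Since $\varepsilon\le1/4$ and $d$ is large,
\begin{equation*}
64\,p\,\eta\,(\bar T+2)\ge-\log(2\varepsilon+2\rme^{-c'd})\ge c\min\{\log(1/\varepsilon),d\}.
\end{equation*}
By \eqref{eq:eta}, $p\eta\le C(\log d)/\kappa$. As $\kappa/\log d$ is large, the additive constant $2$ can be absorbed, and the theorem follows. \qed

\appendix
\section{Technical results}

The first part of the next lemma is \cite[Theorem~1]{Huber}. The second is the construction of \cite[Proposition~1]{LDL}.

\begin{lemma}\label{lem:factory}
Suppose that a $p$-coin is available, where $p$ is unknown.
\begin{enumerate}[label=(\roman*)]
\item If $a>1$ and $\epsilon\in(0,1)$ are known and $ap\le1-\epsilon$, then an $ap$-coin can be flipped with at most $9.5\,a/\epsilon$ flips of the $p$-coin in expectation.
\item If $\beta>0$ is known and $p\ge2\beta$, then a $\beta/p$-coin can be flipped with at most $19/\beta^2$ flips of the $p$-coin in expectation.
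\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (ii)]
We have $t=(1-p)/(1-\beta)\le1-\beta$. By (i), a $t$-coin costs at most $19/\beta$ flips. Draw $k\ge0$ with probability $\beta(1-\beta)^k$, and return $1$ if $k$ flips of the $t$-coin all give $1$. This has probability $\sum_k\beta(1-p)^k=\beta/p$, and $\E[k]\le1/\beta$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $f$ and $g$ be bounded, and suppose that $f-g$ takes its values in an interval of length $\beta$. Then
\begin{equation*}
\Ent(f^2)\le C\{\Ent(g^2)+\pi(g^2)+\beta^2\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $F=f-\pi(f)$ and $\beta'=\beta+|\pi(g)|$, so that $F^2\le2g^2+2\beta'^2$. By Rothaus' lemma \cite[Lemma~5.1.4]{BGL},
\begin{equation*}
\Ent(f^2)\le\Ent(F^2)+2\pi(F^2).
\end{equation*}
Recall that $\Ent(F^2)$ is the supremum of $\pi(F^2h)$ over the functions $h$ with $\pi(\rme^h)\le1$. For such an $h$, set $\tilde h=\log\{(1+\rme^h)/2\}$. Then $\pi(\rme^{\tilde h})\le1$, $\pi(\tilde h)\le0$ and $h_+\le\tilde h+\log2$. Hence
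\begin{equation*}
\pi(F^2h)\le2\pi\big((g^2+\beta'^2)(\tilde h+\log2)\big)\le2\Ent(g^2)+2\{\pi(g^2)+\beta'^2\}\log 2 .\qedhere
\end{equation*}
\end{proof}

\end{document}
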